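# Design-by-design limits of the oracle property in quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantile linear model with a fixed design, an intercept, i.i.d. errors and $r=O(n^c)$ relevant coefficients, $c<1$. The oracle property requires standardized contrasts to be estimated at rate $n^{-1/2}$. We ask on which designs some estimator can do this. Let $h_1,\dots,h_n$ be the leverages. For error densities with one bounded derivative, it is necessary that

$$\int_1^{\lambda n^{1/4}}\frac{n\,dt}{t^2\sum_{i}\exp(-t^2h_i)}=O(1)\qquad\text{for some }\lambda>0 .$$

Otherwise each estimator fails for some error law that does not depend on $n$. The condition is also sufficient if the density and its derivative decay exponentially and $\max_i h_i=O(n^{c-1})$. In particular, the oracle property is impossible on every design with comparable leverages and $r/(\sqrt n\log n)\to\infty$, whereas suitably unbalanced layouts satisfy the condition for every $c<1$. The results extend to densities with $s$ derivatives.

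## 1. Introduction

For a linear model with $p$ groups of explanatory variables and i.i.d. errors, Ciuperca (2016) proposed the adaptive group LASSO quantile estimator and stated its oracle properties for $p=O(n^c)$, $0<c<1$. The relevant groups are selected, and each standardized contrast of their $r$ coefficients is asymptotically normal at rate $n^{-1/2}$. The error density is assumed to have a bounded derivative near zero.

The design assumptions of that paper are more restrictive than the range $c<1$ suggests. Its conditions (A4), (A5) and (A7) imply $r\max_i h_i\to0$, where the $h_i$ are the diagonal entries of the hat matrix of the relevant variables. Since $\sum_i h_i=r$, they force $r=o(\sqrt n)$. This excludes many multi-factor ANOVA models, which are the motivating example for grouped variables. It is therefore natural to ask on which designs the conclusion could hold, perhaps with another penalty or another loss.

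The condition $r\max_i h_i\to0$ goes back to Huber (1973) and Yohai and Maronna (1979). Mammen (1989) obtained expansions for smooth M-estimators under a different leverage condition. For quantile regression, Gaussian approximations under growth conditions are given by He and Shao (2000), Belloni et al. (2019) and Jacobson et al. (2026). Chiang and Wu (2026) enlarge the admissible number of fixed effects in panel quantile regression by bias correction, and present their ranges as sufficient only. The bias of the residual empirical process when $r^2/n$ is not small was studied by Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001). All these results concern specified estimators.

Lower bounds for all estimators are known for smooth functionals in Gaussian shift models (Koltchinskii and Zhilova, 2021) and for deconvolution from independent observations (Fan, 1991; Hall and Lahiri, 2008; Dattner et al., 2011). The work closest to ours in form is Delaigle and Meister (2008). In their heteroscedastic deconvolution problem, the sum of the squared moduli of the noise characteristic functions acts as a sample size. Deconvolution of regression residuals was used by El Karoui and Purdom (2018) for the bootstrap. We know of no lower bound of the present kind that holds for all estimators on an arbitrarily prescribed design.

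In this paper we prove such a bound. When the model has an intercept, estimating it amounts to estimating a quantile of the errors from the residuals. The $i$th residual is the $i$th centred error plus a noise whose variance is of order $h_i$. These noises are strongly dependent, since $n-r$ linear combinations of the errors are observed exactly, and a well chosen design might exploit this. We show, by means of the Brascamp–Lieb inequality, that at the scale $n^{-1/2}$ no design can. Under exponential tails and a polynomially small maximal leverage, we also give a matching estimator. Whether the oracle rate is attainable then depends on the design only through its list of leverages.

Section 2 gives the model and notations. Section 3 contains the lower bounds, and Section 4 the estimator and the resulting criterion. Section 5 evaluates the criterion for ANOVA layouts. Proofs are collected in Section 6.

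## 2. Model and notations

We write $\|\cdot\|$ for the Euclidean norm or the operator norm, and $\|\cdot\|_k$ for the $L^k(\mathbb R)$ norm. The standard normal density is $\varphi$, and $\mathbf 1$ is the $n$-vector of ones. The letter $C$ denotes positive constants that do not depend on $n$. The quantile index $\tau\in(0,1)$ and the integer $s\ge1$ are fixed.

Consider the model with grouped variables

$$Y_i=\sum_{j=1}^p\mathbf X_{ij}^t\boldsymbol\beta_j+\varepsilon_i,\qquad i=1,\dots,n .$$

The design is deterministic and may change with $n$. The errors are i.i.d., with density $f$, distribution function $F$ and $F(0)=\tau$.

We let the statistician know the set $\mathcal A$ of relevant groups. This can only strengthen a lower bound. For the upper bound, $\mathcal A$ may be replaced by any consistent selector. Let $\mathbf X$ be the $n\times r$ matrix of the relevant variables, so that

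$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\beta\in\mathbb R^r. \tag{1}$$

The law of $\mathbf Y$ is denoted by $\mathbb P_{\boldsymbol\beta,f}$. We always assume:

**(B1)** $\mathbf X$ has rank $r$, and $\mathbf X\mathbf b=\mathbf 1$ for some $\mathbf b\in\mathbb R^r$.

**(B2)** $r=O(n^c)$ for some $c\in(0,1)$.

Put $\boldsymbol\Upsilon=n^{-1}\mathbf X^t\mathbf X$, $\mathbf P=\mathbf X(\mathbf X^t\mathbf X)^{-1}\mathbf X^t$ and $h_i=P_{ii}$. Then $1/n\le h_i\le1$ and $\sum_ih_i=r$.

Let $\mathcal F_s(L)$ be the class of $s$ times continuously differentiable densities such that

$$F(0)=\tau,\qquad f(0)\ge 1/L,\qquad |f^{(k)}(x)|\le Le^{-|x|/L}\quad(x\in\mathbb R,\ 0\le k\le s).$$

The constant $L$ is fixed and at least $L_0(\tau,s)$, a number specified in Section 6.1. Every such density satisfies the error assumption (A3) of Ciuperca (2016), whose smoothness corresponds to $s=1$.

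We say that estimators $\widehat{\boldsymbol\beta}_n$ have the *oracle rate* if, for every fixed $f\in\mathcal F_s(L)$, every sequence of true parameters $\boldsymbol\beta_n^0$ and every sequence of nonzero vectors $\mathbf u_n$,

$$\sqrt n\,(\mathbf u_n^t\boldsymbol\Upsilon^{-1}\mathbf u_n)^{-1/2}\,\mathbf u_n^t(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_n^0)=O_{\mathbb P}(1). \tag{2}$$

The oracle property asks for more, namely a normal limit in (2). Our lower bounds concern the average fitted quantile

$$\theta=\theta(\boldsymbol\beta)=n^{-1}\mathbf 1^t\mathbf X\boldsymbol\beta .$$

This is the contrast with $\mathbf u=\boldsymbol\Upsilon\mathbf b$, for which $\mathbf u^t\boldsymbol\Upsilon^{-1}\mathbf u=1$.

Finally, we attach to the design the quantities

$$N(t)=\sum_{i=1}^ne^{-t^2h_i},\qquad J(T)=\int_1^T\frac{dt}{t^2N(t)},\qquad R_n=\inf_{T\ge1}\big\{T^{-(s+1)}+J(T)^{1/2}\big\}. \tag{3}$$

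One may read $N(t)$ as the number of residuals that carry information on the error law at frequency $t$.

## 3. Lower bounds for an arbitrary design

We begin with elementary properties of (3).

**Lemma 1.** *For $t\ge1$, we have $J(2t)\ge\{2tN(t)\}^{-1}$ and $J(t)\le n^{-1}e^{t^2r/n}$. For large $n$,*

$$\tfrac12n^{-1/2}\le R_n\le r/n+2n^{-1/2}.$$

The lower bounds are local in the parameter. Take any sequence $\boldsymbol\beta_n^*\in\mathbb R^r$ and put

$$\mathcal V_n=\{\boldsymbol\beta:\ \|\mathbf X(\boldsymbol\beta-\boldsymbol\beta_n^*)\|\le8\sqrt r\},\qquad \delta_n=\min\big\{R_n,\ n^{-1/4}R_n^{1/(s+1)}\big\}.$$

**Theorem 1.** *Under (B1) and (B2), there is $c_0>0$, depending only on $s$, such that for all large $n$,*

$$\inf_{\widehat\theta}\ \sup_{f\in\mathcal F_s(L)}\ \sup_{\boldsymbol\beta\in\mathcal V_n}\mathbb P_{\boldsymbol\beta,f}\big[|\widehat\theta-\theta|\ge c_0\delta_n\big]\ge\frac13,$$

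*where the infimum is over all estimators.*

In Theorem 1 the unfavourable density may depend on $n$, while the oracle property concerns a fixed error law. The next theorem removes this difference.

**Theorem 2.** *Suppose that (B1) and (B2) hold and that $\sqrt nR_n$ is unbounded. For every sequence of estimators $\widehat\theta_n$, there are a density $f\in\mathcal F_s(L)$, not depending on $n$, and parameters $\boldsymbol\beta_n^0\in\mathcal V_n$ such that*

$$\limsup_{n\to\infty}\mathbb P_{\boldsymbol\beta_n^0,f}\big[\sqrt n\,|\widehat\theta_n-\theta(\boldsymbol\beta_n^0)|>M\big]\ge\frac14\qquad\text{for every }M.$$

**Remark 1.** The failure is not caused by weak groups. If the smallest eigenvalue of $\boldsymbol\Upsilon$ is bounded away from zero, then $\mathcal V_n$ has diameter $O(n^{(c-1)/2})$. The signal condition (A8) of Ciuperca (2016) requires the relevant group norms to exceed $n^{(c-1)/2}$ by a power of $n$. If $\boldsymbol\beta_n^*$ satisfies it, so does $\boldsymbol\beta_n^0$.

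**Remark 2.** Some assumption such as (B1) is needed. If $\mathbf X^t\mathbf 1=\mathbf 0$, least squares is unbiased and satisfies (2). It also matters that the errors are not known to be symmetric about zero, since otherwise the sample mean would estimate $\theta$ at rate $n^{-1/2}$.

## 4. An estimator and the criterion

For the upper bound we strengthen (B2):

**(B3)** $\bar h\equiv\max_ih_i=O(n^{c-1})$ for some $c\in(0,1)$.

Under (B2), this holds for bounded covariates when the smallest eigenvalue of $\boldsymbol\Upsilon$ is bounded away from zero.

Let $e_i=\varepsilon_i-\mathbb E\varepsilon_i$, with distribution function $G$ and $\tau$th quantile $q=-\mathbb E\varepsilon_1$. Let $\widehat{\mathbf e}=(\mathbf I-\mathbf P)\mathbf Y$. By (B1), the leave-one-out residuals are

$$\widetilde e_i\equiv\frac{\widehat e_i}{1-h_i}=e_i+\sum_{j}\alpha_{ij}e_j,\qquad \alpha_{ij}=-\frac{P_{ij}}{1-h_i}\ \ (j\ne i),\qquad\alpha_{ii}=0. \tag{4}$$

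We estimate $q$ by deconvolving (4). An integer $k_0\ge2$ and a constant $K\ge1$, depending only on $c$ and $L$, are fixed in the proof. Put $T_n=(2R_n)^{-1/(s+1)}/(2K)$.

For $0\le t\le T_n$, let $I(t)=\{i:K^2t^2h_i\le2\log n\}$. Let the weights $w_i(t)$ be proportional to $e^{-K^2t^2h_i}$ on $I(t)$, vanish elsewhere, and sum to one. For a vector $\boldsymbol\nu=(\nu_2,\dots,\nu_{k_0})$ of candidate cumulants, define

$$\chi_i^{\boldsymbol\nu}(t)=\exp\Big\{\sum_{k=2}^{k_0}\frac{\nu_k(\mathrm it)^k}{k!}\sum_j\alpha_{ij}^k\Big\},$$

$$\widehat G^{\boldsymbol\nu}(x)=\frac12-\frac1\pi\int_0^{T_n}\vartheta\Big(\frac t{T_n}\Big)\,\mathrm{Im}\Big[\sum_{i}\frac{w_i(t)\,e^{\mathrm it(\widetilde e_i-x)}}{\chi_i^{\boldsymbol\nu}(t)}\Big]\frac{dt}t. \tag{5}$$

Here $\vartheta$ is smooth and even, takes values in $[0,1]$, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Formula (5) combines the inversion used by Dattner et al. (2011) with weights of the type used by Delaigle and Meister (2008).

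Let $\widehat q^{\,\boldsymbol\nu}$ be the smallest point of $R_n\mathbb Z\cap[-2L^3-1,\,2L^3+1]$ at which $\widehat G^{\boldsymbol\nu}\ge\tau$, or zero if there is none. With $\widehat{\boldsymbol\nu}$ the cumulant estimator of Lemma 4 below, put

$$\widehat{\boldsymbol\beta}_n=(\mathbf X^t\mathbf X)^{-1}\mathbf X^t\mathbf Y+\widehat q^{\,\widehat{\boldsymbol\nu}}\,\mathbf b .$$

**Theorem 3.** *Under (B1) and (B3),*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F_s(L)}\ \sup_{\boldsymbol\beta,\ \mathbf u\ne\mathbf 0}\mathbb P_{\boldsymbol\beta,f}\Big[|\mathbf u^t(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)|>MR_n(\mathbf u^t\boldsymbol\Upsilon^{-1}\mathbf u)^{1/2}\Big]=0 .$$

Theorems 2 and 3 give the criterion.

**Theorem 4.** *Under (B1) and (B3), for errors in $\mathcal F_s(L)$, the following are equivalent:*

*(i) some sequence of estimators has the oracle rate;*

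*(ii) $R_n=O(n^{-1/2})$;*

*(iii) for some $\lambda>0$,*

$$\int_1^{\lambda n^{1/(2s+2)}}\frac{n\,dt}{t^2\sum_{i=1}^ne^{-t^2h_i}}=O(1). \tag{6}$$

*The implications (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii) need only (B1) and (B2).*

**Remark 3.** If $R_n=O(n^{-(s+1)/(4s)})$, then $\delta_n\asymp R_n$. Theorems 1 and 3 then show that $R_n$ is the minimax rate for $\theta$ on each design satisfying (B1) and (B3). For $s\ge2$ this covers a polynomial range of rates slower than $n^{-1/2}$. Outside this range the two bounds differ, and we do not determine the minimax rate.

## 5. Examples

We first treat designs in which few leverages are much smaller than their mean.

**Corollary 1.** *Assume (B1) and (B2), and put $\gamma=1/(2s+2)$. Suppose that, for some constants $\kappa,\epsilon>0$, at most $n^{1-\gamma-\epsilon}$ leverages are smaller than $\kappa r/n$. Then (6) holds if and only if $r=O(n^{s/(s+1)}\log n)$.*

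For $s=1$, up to $n^{3/4-\epsilon}$ exceptional observations are allowed. On none of these designs can the restriction $r=o(\sqrt n)$ be relaxed beyond $r=O(\sqrt n\log n)$, whatever the estimator.

Consider a complete layout with $d$ factors, $m\to\infty$ levels per factor and one observation per cell. Suppose that the relevant groups are the grand mean and all effects involving at most $k$ factors, where $1\le k<d$. By symmetry all leverages equal $r/n$, and $r\asymp n^{k/d}$. The oracle rate is therefore attainable exactly when $k/d\le s/(s+1)$. For $s=1$, no estimator has the oracle property in a three-factor model with two-factor interactions.

Imbalance changes the critical exponent.

**Corollary 2.** *Let $s=1$ and $a,c\in(0,1)$. Consider a one-way layout with $r\asymp n^c$ cells, whose sizes satisfy $n_j\asymp(n/r)(r/j)^a$ uniformly in $j$. For errors in $\mathcal F_1(L)$, the oracle rate is attainable if and only if*

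$$c\le\frac12+\frac a{4(1-a)} .$$

In particular, it is attainable for every $c<1$ when $a\ge2/3$.

*Conclusion.* Condition (6) limits any extension of the oracle property, separately on each design satisfying (B1) and (B2). Its necessity carries over to every larger error class, including the class without moment conditions in Ciuperca (2016). Its sufficiency is proved only under (B3) and exponential tails. It concerns the rate (2), not the limiting variance of the quantile estimator.

## 6. Proofs

### 6.1. Proofs for results of Section 3

**Proof of Lemma 1.** The first inequality holds because $N$ is nonincreasing on $[0,\infty)$. Jensen's inequality gives $N(t)\ge ne^{-t^2r/n}$, which yields the second. Taking $T=(n/r)^{1/2}$ in (3) gives the upper bound on $R_n$. For the lower bound, $J(T)\ge1/(2n)$ if $T\ge2$, and $T^{-(s+1)}\ge2^{-(s+1)}$ otherwise. $\blacksquare$

We use the inequality of Brascamp and Lieb (1976) in the geometric form of Ball (1989). If $\mathbf v_i\in\mathbb R^r$ are unit vectors, $h_i>0$ and $\sum_ih_i\mathbf v_i\mathbf v_i^t=\mathbf I_r$, then for nonnegative integrable functions $f_i$ on $\mathbb R$,

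$$\int_{\mathbb R^r}\prod_if_i(\mathbf v_i^t\mathbf x)^{h_i}\,d\mathbf x\le\prod_i\Big(\int f_i\Big)^{h_i}.$$

Write $\mathbf P=\mathbf U\mathbf U^t$ with $\mathbf U^t\mathbf U=\mathbf I_r$, and let $\sqrt{h_i}\,\mathbf v_i^t$ be the rows of $\mathbf U$. Then $\prod_i\varphi(\mathbf v_i^t\mathbf x)^{h_i}$ is the standard normal density on $\mathbb R^r$. For bounded measurable real functions $g_i$, take $f_i(x)=\varphi(x)\exp\{g_i(\sqrt{h_i}\,x/2)/h_i\}$. We obtain, for $\mathbf D\sim\mathcal N(\mathbf 0,\mathbf P/4)$,

$$\log\mathbb E\exp\sum_ig_i(D_i)\le\sum_ih_i\log\mathbb E\exp\{g_i(D_i)/h_i\}. \tag{7}$$

The next lemma is the main step. Bounding a mixture by its second moment is a standard device (Ingster and Suslina, 2003), as is the use of high-frequency perturbations in deconvolution (Fan, 1991). Put $t_0=3\sqrt{\log n}$. Below, $Z$ is standard normal and $B$ is any random variable independent of $Z$.

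**Lemma 2.** *Let $f_0$ be the density of $B+Z$. Let $g(x)=\int\hat g(t)e^{\mathrm itx}dt$ be real, where $\hat g$ is bounded, vanishes outside $\{t_0\le|t|\le T\}$, and satisfies*

$$\|\hat g\|_1\le1/2,\qquad 4T^2\|\hat g\|_2^2\le1 .$$

*Put $\mu=\int f_0g$ and $f_1=f_0(1+g)/(1+\mu)$. Let $\mathbb Q_k$ be the law of $\boldsymbol\varepsilon+\boldsymbol\xi$, where the $\varepsilon_i$ are i.i.d. with density $f_k$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf P)$ is independent of them. Then, for $n\ge2$, we have $|\mu|\le n^{-2}$ and*

$$\log\{1+\chi^2(\mathbb Q_1,\mathbb Q_0)\}\le7\int|\hat g(t)|^2N(t/2)\,dt+40\,nT^3\|\hat g\|_4^4+\frac6n .$$

**Proof.** Put $\bar g(x)=\mathbb Eg(x+Z/\sqrt2)$. The support condition gives $\|\bar g\|_\infty\le e^{-t_0^2/4}\le n^{-2}$. In the same way, $|\mu|\le n^{-2}$.

Under the null hypothesis write $\boldsymbol\varepsilon=\mathbf B+\mathbf Z$. The likelihood ratio is

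$$(1+\mu)^{-n}\,\mathbb E\Big[\prod_i\{1+g(\varepsilon_i)\}\ \Big|\ \boldsymbol\varepsilon+\boldsymbol\xi\Big].$$

Its second moment can only increase if we also condition on $\mathbf B$. Let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$ given $\mathbf Z+\boldsymbol\xi$, with $(\mathbf Z,\mathbf Z')$ independent of $\mathbf B$. Then

$$1+\chi^2\le e^{4/n}\,\mathbb E\prod_i\{1+g(B_i+Z_i)\}\{1+g(B_i+Z_i')\}. \tag{8}$$

The pair $(\mathbf Z,\mathbf Z')$ is Gaussian, with standard marginals and cross-covariance $(\mathbf I+\mathbf P)^{-1}=\mathbf I-\mathbf P/2$. Hence $\mathbf D=(\mathbf Z-\mathbf Z')/2$ and $(\mathbf Z+\mathbf Z')/2$ are independent, with covariances $\mathbf P/4$ and $\mathbf I-\mathbf P/4$. Since $\mathbf I-\mathbf P/4\succeq\mathbf I/2$, we may write

$$\mathbf B+(\mathbf Z+\mathbf Z')/2=\mathbf W+\mathbf V/\sqrt2,$$

where $\mathbf V\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf W,\mathbf V,\mathbf D$ are independent.

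Integrate first over $\mathbf V$. The $i$th factor in (8) becomes the nonnegative number

$$1+\bar g(W_i+D_i)+\bar g(W_i-D_i)+\Gamma(W_i,D_i),$$

where

$$\begin{aligned}\Gamma(w,d)&=\mathbb E\big[g(w+Z/\sqrt2+d)\,g(w+Z/\sqrt2-d)\big]\\&=\iint\hat g(t)\overline{\hat g(u)}\,e^{\mathrm i(t-u)w-(t-u)^2/4}\,e^{\mathrm i(t+u)d}\,dt\,du .\end{aligned}$$

Using $1+x\le e^x$, and then (7) conditionally on $\mathbf W$, we obtain

$$\log(1+\chi^2)\le\frac6n+\sum_i\sup_w\ h_i\log\mathbb E\exp\{\Gamma(w,D_i)/h_i\}. \tag{9}$$

We need three bounds, all uniform in $w$. First, $2|\hat g(t)\hat g(u)|\le|\hat g(t)|^2+|\hat g(u)|^2$ gives

$$|\Gamma(w,d)|\le2\sqrt\pi\,\|\hat g\|_2^2\le4\|\hat g\|_2^2. \tag{10}$$

Second, $\mathbb Ee^{\mathrm i(t+u)D_i}=e^{-h_i(t+u)^2/8}$. Since $h_i\le1$,

$$\frac{(t-u)^2}4+\frac{h_i(t+u)^2}8\ge\frac{(t-u)^2}8+\frac{h_i(t^2+u^2)}4 .$$

The argument for (10), applied to $|\hat g(t)|e^{-h_it^2/4}$, gives

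$$|\mathbb E\Gamma(w,D_i)|\le\sqrt{8\pi}\int|\hat g(t)|^2e^{-h_it^2/2}dt. \tag{11}$$

Third, $\Gamma(w,d)=\int A(y)e^{\mathrm iyd}dy$, where by the Cauchy–Schwarz inequality

$$|A(y)|^2\le\sqrt\pi\int|\hat g(t)|^2|\hat g(y-t)|^2e^{-(2t-y)^2/4}dt .$$

Thus $\|A\|_2^2\le2\pi\|\hat g\|_4^4$. The density of $D_i$ is at most $h_i^{-1/2}$, so Plancherel's identity gives

$$\mathbb E\,\Gamma(w,D_i)^2\le4\pi^2h_i^{-1/2}\|\hat g\|_4^4. \tag{12}$$

If $h_i\le T^{-2}$, then by (10) the $i$th term of (9) is at most $4\sqrt e\int|\hat g|^2e^{-h_it^2/2}dt$.

If $h_i>T^{-2}$, then $|\Gamma|/h_i\le1$ by (10). Since $e^x\le1+x+x^2$ on $[-1,1]$, relations (11) and (12) bound the $i$th term by

$$\sqrt{8\pi}\int|\hat g|^2e^{-h_it^2/2}dt+4\pi^2T^3\|\hat g\|_4^4 .$$

Summing over $i$ and using $N(t/\sqrt2)\le N(t/2)$ proves the lemma. $\blacksquare$

For a positive density $f$, let $f^\circ$ be its translate with $\tau$th quantile zero. Put $\|v\|_{(s)}=\max_{0\le k\le s}\|v^{(k)}\|_\infty$.

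**Lemma 3.** *Assume (B1) and (B2). There are constants $\kappa_0\in(0,1/2]$ and $C_s$, depending only on $s$, with the following property. Fix $\sigma\in(0,1]$, $\kappa\in(0,\kappa_0]$ and the density $f_0$ of a variable $B+\sigma Z$. For every large $n$ such that $\kappa\delta_n\ge16n^{-1/2}$, there is a positive density $f_1=f_0(1+v)$, with $\|v\|_{(s)}\le C_s\sigma^{-s}\kappa$, such that every estimator satisfies*

$$\max_{k=0,1}\ \sup_{\boldsymbol\beta\in\mathcal V_n}\mathbb P_{\boldsymbol\beta,f_k^\circ}\big[|\widehat\theta-\theta|\ge\kappa\sigma\delta_n/4\big]\ge\frac13 .$$

**Proof.** *Step 1: the perturbation.* Put $T_1=(2/R_n)^{1/(s+1)}$. By (3), $J(T_1)\ge R_n^2/4$. By Lemma 1 and (B2), $T_1$ exceeds a positive power of $n$, so $T_1>t_0$. Also $J(t_0)\le2/n\le R_n^2/8$.

Define $N_*(t)=N(\min\{t,T_1\})$ and

$$J_*=\int_{t_0}^{2T_1}\frac{dt}{t^2N_*(t)}\ge\frac{R_n^2}8,\qquad \ell(t)=\frac{\mathbb 1_{\{t_0\le t\le2T_1\}}}{J_*\,t\,N_*(t)} .$$

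For $t_0\le t\le T_1$, integration over $[t,2t]$ shows that $J_*\ge\{2tN_*(t)\}^{-1}$. The function $\ell$ decreases on $[T_1,2T_1]$. Therefore

$$0\le\ell\le2,\qquad\int\frac{\ell(t)}t\,dt=1,\qquad\int\ell(t)^2N(t)\,dt\le\frac1{J_*}\le\frac8{R_n^2}. \tag{13}$$

Let $q_0$ be the $\tau$th quantile of $f_0$, let $\eta=\kappa\delta_n$, and put

$$\Psi(x)=\int\frac{\ell(t)}t\cos(2tx)\,dt,\qquad g(x)=\eta\,\Psi'\Big(\frac{x-q_0}\sigma\Big),\qquad f_1=\frac{f_0(1+g)}{1+\int f_0g}.$$

*Step 2: the two mixtures are close.* We apply Lemma 2 after dividing all variables by $\sigma$. Let $\hat g$ be the Fourier amplitude of $x\mapsto g(\sigma x)$. Then

$$|\hat g(t)|=\eta\,\ell(|t|/2)/2\le\eta,$$

and $\hat g$ is supported in $2t_0\le|t|\le T\equiv4T_1$. In this step, constants depend only on $s$. The definition of $\delta_n$ gives

$$\eta T^{s+1}\le C\kappa,\qquad n\eta^4T^4\le C\kappa^4 .$$

Hence $\|\hat g\|_1\le CT^{-s}\to0$ and $T^2\|\hat g\|_2^2\le CT^{1-2s}\to0$, so Lemma 2 applies. By (13),

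$$\int|\hat g(t)|^2N(t/2)\,dt=\eta^2\int\ell^2N\le8\kappa^2,\qquad nT^3\|\hat g\|_4^4\le C\kappa^4 .$$

Choose $\kappa_0$ small enough. For large $n$, the laws of $\boldsymbol\varepsilon+\sigma\boldsymbol\xi$ under $f_0$ and $f_1$ are then within $1/10$ in total variation.

Moreover, $\|g\|_\infty\to0$ and $\|g\|_{(s)}\le2\sigma^{-s}\eta T^{s+1}$. This gives the positivity of $f_1$ and the bound on $v=f_1/f_0-1$.

*Step 3: the quantiles are separated.* By (13), $\Psi(0)=1$ and $\|\Psi\|_2^2\le C/t_0\to0$. Since $f_0$ is a Gaussian convolution, $f_0'\in L^2$. Integration by parts gives

$$\begin{aligned}\int_{-\infty}^{q_0}f_0g&=\eta\sigma\Big\{f_0(q_0)-\int_{-\infty}^{q_0}f_0'(x)\,\Psi\Big(\frac{x-q_0}\sigma\Big)dx\Big\}\\&=\eta\sigma f_0(q_0)(1+o(1)).\end{aligned}$$

The normalizing constant of $f_1$ is $1+O(n^{-2})=1+o(\eta)$. Also $\eta\to0$, and $f_1\to f_0$ uniformly. The $\tau$th quantile of $f_1$ is therefore

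$$q_1=q_0-\eta\sigma(1+o(1)).$$

*Step 4: reduction to a test.* Under hypothesis $k\in\{0,1\}$, let the errors have density $f_k^\circ$, and draw the parameter according to

$$\mathbf X\boldsymbol\beta=\mathbf X\boldsymbol\beta_n^*+\sigma\boldsymbol\xi+(q_k-q_0)\mathbf 1 .$$

This is possible by (B1). The vector $\mathbf Y-\mathbf X\boldsymbol\beta_n^*+q_0\mathbf 1$ has the laws compared in Step 2. Hence the two error probabilities of any test sum to at least $9/10$.

We have $\theta=\theta(\boldsymbol\beta_n^*)+\sigma\bar\xi+q_k-q_0$, with $\bar\xi\sim\mathcal N(0,1/n)$. The event

$$E=\{|\bar\xi|\le\eta/8,\ \|\boldsymbol\xi\|\le5\sqrt r\}$$

has probability at least $1-1/20-1/25=0.91$. By Lemma 1, $\sqrt n\,|q_1-q_0|\le\sqrt nR_n\le3\sqrt r$. Thus $\boldsymbol\beta\in\mathcal V_n$ on $E$.

Decide for hypothesis 1 when $\widehat\theta\le\theta(\boldsymbol\beta_n^*)-\eta\sigma/2$. For large $n$, this decision is correct on $E\cap\{|\widehat\theta-\theta|<\eta\sigma/4\}$. The two suprema in the statement thus sum to at least $0.9-2(0.09)>2/3$. $\blacksquare$

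Define

$$\mathcal U=\Big\{u\in C^s(\mathbb R):\ \|u\|_{(s)}\le\tfrac12,\ \int u\varphi=0\Big\},\qquad f_u=\varphi\,(1+u).$$

The $\tau$th quantiles of the densities $f_u$ lie in a bounded interval. Hence there is $L_0(\tau,s)$ such that $f_u^\circ\in\mathcal F_s(L_0)$ for all $u\in\mathcal U$. This is the constant of Section 2.

**Proof of Theorem 1.** Take $\kappa=\min\{\kappa_0,1/(2C_s)\}$ and $c_0=\kappa/64$. If $\kappa\delta_n\ge16n^{-1/2}$, apply Lemma 3 with $f_0=\varphi$ and $\sigma=1$. Then $v\in\mathcal U$, so both error densities belong to $\mathcal F_s(L)$.

Otherwise $c_0\delta_n<n^{-1/2}/4$. Take the density $\varphi^\circ$ and the two parameters $\boldsymbol\beta_n^*$ and $\boldsymbol\beta_n^*+\mathbf b/(2\sqrt n)$. The two laws are within $1/5$ in total variation, and the values of $\theta$ differ by $n^{-1/2}/2$. For one of them, $|\widehat\theta-\theta|\ge n^{-1/2}/4$ with probability at least $2/5$. $\blacksquare$

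**Proof of Theorem 2.** For large $n$, $\sqrt n\,\delta_n\ge\min\{\sqrt nR_n,(\sqrt nR_n)^{1/2}\}$. So $\sqrt n\,\delta_n$ is unbounded.

Give $\mathcal U$ the topology of locally uniform convergence of the derivatives of orders $0,\dots,s$. It is closed in the Fréchet space $C^s(\mathbb R)$, hence completely metrizable. The map $u\mapsto f_u^\circ$ is continuous into $L^1$. Consequently the sets

$$\mathcal U_m=\Big\{u\in\mathcal U:\ \mathbb P_{\boldsymbol\beta,f_u^\circ}\big[\sqrt n\,|\widehat\theta_n-\theta|>m\big]\le\tfrac14\ \text{ for all }n\ge m,\ \boldsymbol\beta\in\mathcal V_n\Big\}$$

are closed. We show that they have empty interior.

Suppose that $\mathcal U_m$ contains an open neighbourhood $\mathcal O$ of some $u$. Put

$$u_0(x)=(1-\sigma)\,\mathbb E\,u\big(\sqrt{1-\sigma^2}\,x+\sigma Z\big).$$

Then $u_0\in\mathcal U$, $\|u_0\|_{(s)}\le(1-\sigma)/2$, and $u_0\to u$ as $\sigma\to0$. Fix $\sigma\in(0,1)$ with $u_0\in\mathcal O$. A standard bivariate normal pair is exchangeable. Hence $f_{u_0}$ is the density of $\sqrt{1-\sigma^2}\,B'+\sigma Z$, where $B'$ has density $f_{(1-\sigma)u}$ and is independent of $Z$.

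Lemma 3 therefore applies to $f_0=f_{u_0}$. It gives $f_1=f_{u_1}$, with $u_1=u_0+(1+u_0)v$ and $\|u_1-u_0\|_{(s)}\le C\sigma^{-s}\kappa$. Fix $\kappa$ so small that this bound forces $u_1\in\mathcal U$ and $u_1\in\mathcal O$. Then choose a large $n\ge m$ with $\kappa\sigma\sqrt n\,\delta_n>\max\{16,4m\}$. The conclusion of Lemma 3 contradicts $u_0,u_1\in\mathcal U_m$.

By Baire's theorem, some $u\in\mathcal U$ lies in no $\mathcal U_m$. Take $f=f_u^\circ$. There are integers $m_j\le n_j<m_{j+1}$ and parameters $\boldsymbol\beta_{n_j}^0\in\mathcal V_{n_j}$ for which $\sqrt{n_j}\,|\widehat\theta_{n_j}-\theta|>m_j$ with probability greater than $1/4$. For the other values of $n$, put $\boldsymbol\beta_n^0=\boldsymbol\beta_n^*$. $\blacksquare$

### 6.2. Proofs for results of Section 4

Here (B1) and (B3) hold, $n$ is large, and all bounds are uniform over $f\in\mathcal F_s(L)$. The residuals do not depend on $\boldsymbol\beta$. We have $|q|\le2L^3$, and the density $\widetilde f$ of $e_1$ satisfies $\widetilde f(x)+|\widetilde f'(x)|\le Ce^{-|x|/L}$.

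Since $\bar h\le1/2$, $\sum_jP_{ij}^2=h_i$ and $\|\mathbf P-\mathrm{diag}(h_i)\|\le1$, we have

$$\sum_j\alpha_{ij}^2\le2h_i,\qquad|\alpha_{ij}|\le2(h_i\bar h)^{1/2},\qquad\|(\alpha_{ij})\|\le2. \tag{14}$$

Let $\nu_k^0$ be the $k$th cumulant of $e_1$, and put $\boldsymbol\nu^0=(\nu_2^0,\dots,\nu_{k_0}^0)$.

**Lemma 4.** *There is an estimator $\widehat{\boldsymbol\nu}$, with coordinates in $n^{-1/2}\mathbb Z$, such that $\|\widehat{\boldsymbol\nu}-\boldsymbol\nu^0\|=O_{\mathbb P}(n^{-1/2})$ uniformly.*

**Proof.** Put $\mathbf Q=\mathbf I-\mathbf P$ and $M_k=n^{-1}\sum_i\widehat e_i^{\,k}$. For $2\le k\le k_0$, the $k$th cumulant of $\widehat e_i$ is $\nu_k^0\sum_jQ_{ij}^k$, and

$$1/2\le(1-h_i)^k-h_i\le\sum_jQ_{ij}^k\le1 .$$

Thus $\mathbb EM_k$ equals $\nu_k^0$ times a known number in $[1/2,1]$, plus a polynomial in $\nu_2^0,\dots,\nu_{k-1}^0$ with known bounded coefficients. Solve this triangular system with $M_k$ in place of $\mathbb EM_k$, and round the solution to the grid. It remains to show that $\operatorname{Var}M_k\le C/n$.

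By the moment-cumulant formula, $\operatorname{Cov}(\widehat e_i^{\,k},\widehat e_j^{\,k})$ is a sum over those partitions of the $2k$ factors that have a mixed block. A mixed block contains $l\ge1$ factors from the first power and $l'\ge1$ from the second. It contributes $\nu_{l+l'}^0(\mathbf Q^{\circ l}\mathbf Q^{\circ l'})_{ij}$, where $\circ$ denotes entrywise powers. The other blocks contribute bounded factors that depend only on $i$ or only on $j$.

The operator norm is submultiplicative for entrywise products, and $\|\mathbf Q\|\le1$. Each partition therefore gives a matrix of bounded operator norm, whose entries sum to $O(n)$. $\blacksquare$

For a function $S$, define the seminorm

$$[S]^2=\sup_y\ \inf_z\int\{S(x+y)-z\}^2e^{-|x|/L}dx .$$

It satisfies $[S]\le\|S\|_2$ and $[S]\le C\|S'\|_\infty$.

**Lemma 5.** *If $S_1,\dots,S_n$ have bounded continuous first and second derivatives, then*

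$$\operatorname{Var}\sum_iS_i(\widetilde e_i)\le C\sum_i\big([S_i]^2+h_i[S_i']^2\big).$$

**Proof.** Write $\zeta_i=\sum_j\alpha_{ij}e_j$, which does not involve $e_i$. Put $\bar S_i(y)=\mathbb ES_i(e_1+y)$ and $U_i=S_i(e_i+\zeta_i)-\bar S_i(\zeta_i)$. A superscript $(j)$ means that $e_j$ is replaced by zero.

The variable $U_i$ is centred given $(e_j)_{j\ne i}$, and $\mathbb EU_i^2\le C[S_i]^2$. For $i\ne j$, integration over $e_i$ or $e_j$ shows that $U_i^{(j)}U_j$, $U_iU_j^{(i)}$ and $U_i^{(j)}U_j^{(i)}$ have mean zero. Hence

$$\mathbb EU_iU_j=\mathbb E(U_i-U_i^{(j)})(U_j-U_j^{(i)}).$$

The derivative in $y$ of $S_i(e_i+y)-\bar S_i(y)$ has second moment at most $C[S_i']^2$. Conditioning on the errors other than $e_i$, we get $\mathbb E(U_i-U_i^{(j)})^2\le C\alpha_{ij}^2[S_i']^2$. By (14), $\mathbb E(\sum_iU_i)^2$ satisfies the required bound.

It remains to treat $\Phi=\sum_i\bar S_i(\zeta_i)$. For any constants $z$ and $z'$,

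$$\bar S_i'(y)=-\int\{S_i(x+y)-z\}\widetilde f'(x)\,dx,\qquad\bar S_i''(y)=-\int\{S_i'(x+y)-z'\}\widetilde f'(x)\,dx .$$

So $|\bar S_i'|\le C[S_i]$ and $|\bar S_i''|\le C[S_i']$. By (14), $\|\nabla\Phi\|^2\le C\sum_i[S_i]^2$. Also $|\partial_j^2\Phi|\le C\Theta_j$, where $\Theta_j=\sum_i\alpha_{ij}^2[S_i']$.

Taylor's formula at $e_j=0$, and the independence of $e_j$ and $(\partial_j\Phi)^{(j)}$, give

$$\mathbb E(\Phi-\Phi^{(j)})^2\le C\,\mathbb E\{(\partial_j\Phi)^{(j)}\}^2+C\Theta_j^2\le C\,\mathbb E(\partial_j\Phi)^2+C\Theta_j^2 .$$

By the Cauchy–Schwarz inequality and (14), $\sum_j\Theta_j^2\le8\sum_ih_i[S_i']^2$. We conclude with the Efron–Stein inequality $\operatorname{Var}\Phi\le\sum_j\mathbb E(\Phi-\Phi^{(j)})^2$ (Boucheron et al., 2013, Theorem 3.1). $\blacksquare$

**Proof of Theorem 3.** *Step 1: the weights.* Put $T_2=(2R_n)^{-1/(s+1)}=2KT_n$, which tends to infinity. Some $T$ makes the expression in (3) at most $2R_n$, and necessarily $T\ge T_2$. Hence $J(T_2)\le4R_n^2$. By Lemma 1,

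$$N(T_2/2)\ge(4R_n^2T_2)^{-1}=T_2^{2s+1}\ge1 .$$

For $t\le T_n$, the indices outside $I(t)$ contribute at most $1/n$ to $N(Kt)$. The weights are therefore well defined, and

$$w_i(t)\le2e^{-K^2t^2h_i}/N(Kt). \tag{15}$$

*Step 2: the characteristic functions.* Fix $k_0$ with $(k_0-1)(1-c)\ge3/2$. Let $\psi$ be the characteristic function of $e_1$, and put $\chi_i(t)=\prod_j\psi(\alpha_{ij}t)$. For $i\in I(t)$, relation (14) and (B3) give $|\alpha_{ij}t|\le n^{-(1-c)/3}$. Thus

$$\sum_j|\alpha_{ij}t|^{k_0+1}\le2n^{-1/2}t^2h_i .$$

Fix $M_1$ and a deterministic $\boldsymbol\nu$ with $\|\boldsymbol\nu-\boldsymbol\nu^0\|\le M_1n^{-1/2}$. Expanding $\log\psi$ at zero, we obtain for $i\in I(t)$

$$\Big|\frac{\chi_i(t)}{\chi_i^{\boldsymbol\nu}(t)}-1\Big|\le C(1+M_1)n^{-1/2}t^2h_i,\qquad|\chi_i^{\boldsymbol\nu}(t)|^{-1}\le e^{C_1t^2h_i}. \tag{16}$$

For large $n$, the constant $C_1$ depends only on $L$ and $k_0$. Take $K=\max\{1,2\sqrt{C_1}\}$. From (15), (16) and $1+x\le2e^{x/2}$,

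$$\sum_i(1+t^2h_i)\Big|\frac{w_i(t)}{\chi_i^{\boldsymbol\nu}(t)}\Big|^2\le\frac8{N(Kt)}. \tag{17}$$

*Step 3: the bias.* By (4), $\mathbb Ee^{\mathrm it\widetilde e_i}=\psi(t)\chi_i(t)$. Suppose first that each ratio $\chi_i/\chi_i^{\boldsymbol\nu}$ is replaced by one in the expectation of (5). By Fourier inversion, the result is the convolution of $G$ with the kernel whose Fourier transform is $\vartheta(t/T_n)$.

This kernel is a rescaled Schwartz function, has integral one, and has vanishing moments of all positive orders. Since $G^{(s+1)}$ is bounded, the convolution differs from $G$ by at most $CT_n^{-(s+1)}\le CR_n$.

We have $|\psi(t)|\le\|f'\|_1/t$. By (16), the error caused by the replacement is at most

$$\frac{C(1+M_1)}{\sqrt n}\int_0^\infty\frac{\min\{t^2\bar h,\,2\log n\}}{t^2}\,dt\le C(1+M_1)\Big(\frac{\bar h\log n}n\Big)^{1/2}=o(R_n).$$

*Step 4: the variance.* For fixed $x$, write $\widehat G^{\boldsymbol\nu}(x)=1/2+\sum_iS_i(\widetilde e_i)$. Split $S_i=S_{i0}+S_{i1}$ according to $t\le1$ and $t>1$ in (5).

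Since $N(K)\ge n/2$, relations (15) and (16) give $\|S_{i0}'\|_\infty+\|S_{i0}''\|_\infty\le C/n$. By Plancherel's identity and (17),

$$\sum_i\big(\|S_{i1}\|_2^2+h_i\|S_{i1}'\|_2^2\big)\le C\int_1^{T_n}\frac{dt}{t^2N(Kt)}\le CKJ(T_2)\le CR_n^2 .$$

Lemmas 1 and 5, together with Step 3, yield

$$\sup_x\mathbb E\{\widehat G^{\boldsymbol\nu}(x)-G(x)\}^2\le CR_n^2. \tag{18}$$

*Step 5: inversion.* We have $\widetilde f(q)\ge1/L$, the derivative $\widetilde f'$ is bounded, and $G$ is monotone. Hence there is $c_1>0$ such that $|G(x)-\tau|\ge c_1|x-q|$ for $|x|\le2L^3+1$.

Let $M\ge2$. Consider the event that some grid point with $|x-q|\ge MR_n$ satisfies $|\widehat G^{\boldsymbol\nu}(x)-G(x)|\ge c_1|x-q|$. By (18) and Markov's inequality, its probability is at most $C\sum_{k\ge0}(M+k)^{-2}\le C/M$. Outside this event, $|\widehat q^{\,\boldsymbol\nu}-q|\le(M+1)R_n$ for large $n$.

We now use Le Cam's discretization argument. Given $\epsilon>0$, Lemma 4 provides $M_1$ such that $\|\widehat{\boldsymbol\nu}-\boldsymbol\nu^0\|\le M_1n^{-1/2}$ with probability at least $1-\epsilon$. At most $(2M_1+1)^{k_0}$ grid vectors satisfy this inequality. Therefore

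$$\mathbb P\big[|\widehat q^{\,\widehat{\boldsymbol\nu}}-q|>(M+1)R_n\big]\le\epsilon+C(2M_1+1)^{k_0}/M .$$

Finally,

$$\mathbf u^t(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)=\mathbf u^t(\mathbf X^t\mathbf X)^{-1}\mathbf X^t\mathbf e+(\widehat q^{\,\widehat{\boldsymbol\nu}}-q)\,\mathbf u^t\mathbf b .$$

The first term is centred, with variance at most $C\mathbf u^t\boldsymbol\Upsilon^{-1}\mathbf u/n$. Since $\mathbf b^t\boldsymbol\Upsilon\mathbf b=1$, we have $|\mathbf u^t\mathbf b|\le(\mathbf u^t\boldsymbol\Upsilon^{-1}\mathbf u)^{1/2}$. As $R_n\ge n^{-1/2}/2$, the theorem follows. $\blacksquare$

**Proof of Theorem 4.** Theorem 2, applied to $\widehat\theta_n=\theta(\widehat{\boldsymbol\beta}_n)$, shows that (i) implies (ii). Theorem 3 gives the converse.

Taking $T=\lambda n^{1/(2s+2)}$ in (3) shows that (iii) implies (ii). Under (ii), some $T$ satisfies $T^{-(s+1)}\le Cn^{-1/2}$ and $J(T)\le C/n$. Since $J$ is increasing, (iii) follows. $\blacksquare$

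### 6.3. Proofs for results of Section 5

**Proof of Corollary 1.** Note that $s/(s+1)=1-2\gamma$. Suppose that $r\le Cn^{1-2\gamma}\log n$. Use $N(t)\ge ne^{-t^2r/n}$ and split the integral at $t=(n/r)^{1/2}$. This gives

$$nJ(\lambda n^\gamma)\le e+n^{C\lambda^2}(r/n)^{1/2},$$

which is bounded for small $\lambda$.

Conversely, suppose that $r/(n^{1-2\gamma}\log n)\to\infty$ along a subsequence. Fix any $\lambda>0$ and put $t=\lambda n^\gamma/2$. Along this subsequence,

$$N(t)\le n^{1-\gamma-\epsilon}+ne^{-\kappa t^2r/n}=n^{1-\gamma-\epsilon}+o(1).$$

By Lemma 1, $nJ(\lambda n^\gamma)\ge n/\{2tN(t)\}\to\infty$. $\blacksquare$

**Proof of Corollary 2.** An observation in cell $j$ has leverage $1/n_j$, so (B1) and (B3) hold. Put $\bar n=n/r$ and $z=(1-a)/a$. The stated inequality for $c$ is equivalent to

$$n^{(2z-1)/4}=O(\bar n^{\,z}). \tag{19}$$

Let $A(x)$ be the number of observations in cells of size at least $x$. Summing the cell sizes gives $A(x)\le Cn(\bar n/x)^z$ for all $x>0$. It also gives $A(x)\ge C^{-1}n\min\{1,(\bar n/x)^z\}$ for $x\le n_1/C$. Moreover,

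$$e^{-1}A(t^2)\le N(t)=\int_0^\infty A(t^2/y)\,e^{-y}dy\le Cn(\bar n/t^2)^z .$$

If (19) holds, then $n_1\asymp n^{1-c(1-a)}\ge n^{1/2+a/4}$. The lower bound on $A(t^2)$ therefore applies for $t\le n^{1/4}$, and

$$nJ(n^{1/4})\le C+C\bar n^{-z}\int_1^{n^{1/4}}t^{2z-2}dt=O(1).$$

Here we use (19) when $z>1/2$, while for $z\le1/2$ the integral is $O(\log n)$.

If (19) fails, take $t=\lambda n^{1/4}/2$ for any $\lambda>0$. Lemma 1 gives $nJ(2t)\ge C^{-1}t^{2z-1}\bar n^{-z}\to\infty$. Theorem 4 completes the proof. $\blacksquare$
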